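# Counterfactual Regression without Pseudo-Outcomes: A Two-Sided Forster–Warmuth Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forster–Warmuth (FW) learner is a series estimator whose risk bound requires nothing of the basis or of the covariate distribution. Yang, Kuchibhotla and Tchetgen Tchetgen (2023) carry this guarantee over to counterfactual regression by substituting a pseudo-outcome for the missing response. Many counterfactual regressions have no pseudo-outcome with second-order bias, because their value at one point depends on the data at other points. We show that the guarantee survives without one. The tool is a closed-form kernel, computed from unlabeled covariates, that behaves in mean square like the orthogonal projection onto the span of $J$ basis functions, for every basis and every distribution. It turns estimates of the moments $\mathbb E[g(X)m^\star(X)]$ into an estimator of $m^\star$. The risk is at most the squared approximation error plus the squared bias plus an explicit multiple of $J/n$, with leading constants one and no logarithm. The bound is minimax up to an absolute constant, whereas no method that uses only the moments of the basis functions is uniformly consistent. We give applications to regression on a shadow variable, missing regressors, dose modifications and inverse probability weights.

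*Keywords:* Series estimation, Forster–Warmuth estimator, Oracle inequality, Riesz representer, Missing data

## 1 Introduction

### 1.1 Series regression

Let $X$ have law $P$, let $m^\star(x)=\mathbb E[Y\mid X=x]$, and let $\bar\phi=(\phi_1,\dots,\phi_J)^\top$ be a vector of basis functions. Write $E_J(m^\star)$ for the $L_2(P)$ distance from $m^\star$ to their span. The theory of least squares series estimators restricts the supremum norm $\xi_J$ of the orthonormalized basis, typically through $\xi_J^2\log J/n\to0$ (Newey, 1997; Belloni et al., 2015). This condition involves the unknown $P$.

The estimator of Forster and Warmuth (2002) needs no such condition. If $\mathbb E[Y^2\mid X]\le\sigma^2$, it satisfies

$$
\mathbb E\|\widehat m-m^\star\|^2\le E_J(m^\star)^2+\frac{2\sigma^2J}{n} \tag{1}
$$

for every basis and every $P$; see Mourtada et al. (2022) for this moment condition. Yang, Kuchibhotla and Tchetgen Tchetgen (2023), henceforth YKT, deduce that it attains the usual nonparametric rates with any basis that approximates well. The proof of (1) is a leave-one-out argument, and it relies on each response being attached to one row of the design matrix.

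### 1.2 Counterfactual regression without pseudo-outcomes

When the response is not observed, YKT keep this structure by constructing a pseudo-outcome $f(O)$. This is a function of the observed data whose conditional mean given $X$ equals $m^\star$ up to a second-order bias. Their construction covers the conditional average treatment effect (see also Kennedy, 2023) and many other targets.

It cannot cover targets whose value at $x$ depends on the data of units with $X\ne x$, as Section 2.4 explains. One example is the regression of a nonignorably missing outcome on its own shadow variable. Another is the effect of lowering a dose among those who currently take dose $a$. The construction also does not apply when the regressor itself is missing. In all these problems one can still estimate the moment $\mathbb E[g(X)m^\star(X)]$ for each bounded test function $g$. This raises the following question.

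> *Does a guarantee like (1) require an outcome, or are estimates of moments enough?*

Recovering a function from its moments is the problem of estimating a Riesz representer. Three lines of work are closest.

- Series methods solve the empirical normal equations (Kanamori et al., 2009; Chen et al., 2014; Newey and Robins, 2018; see Bruns-Smith, 2026, for a recent account). Their rates rest on conditions on the basis and the design. Fisher and Fisher (2023), for example, assume $\xi_J^2\lesssim J$ and $J\log J/n\to0$.
- Empirical risk minimization handles uniformly bounded classes (Chernozhukov et al., 2021; Foster and Syrgkanis, 2023). For a linear span this calls for a known truncation level, and the standard entropy bound costs a factor $\log n$.
- Luedtke and Chung (2024) treat general differentiable Hilbert-valued parameters by expanding in an orthonormal basis. For the $L_2(P)$ loss this requires knowledge of $P$, as does the projection estimator of Tsybakov (2003).

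We show that moments are enough. Suppose that one observation estimates $\int gu\,dP$ without bias and with variance at most $\sigma^2\|g\|^2$, where $u$ is close to $m^\star$. From $n$ such observations and $N$ further covariate values we construct an explicit estimator with

$$
\mathbb E\|\widehat m_J-m^\star\|^2\le E_J(m^\star)^2+\|u-m^\star\|^2+\frac{\sigma^2J}{n}+\frac{2B^2J}{N+2} \tag{2}
$$

whenever $m^\star u\le B^2$. The estimator uses neither $\sigma$ nor $B$, and (2) holds for every basis and every $P$. To our knowledge, no bound of this kind was available outside regression. None of the first three coefficients can be reduced, and the fourth term has the optimal order.

### 1.3 Organization and notation

Section 2 introduces the estimator, gives the upper and lower bounds, and extends the method to implicitly defined targets. Sections 3 and 4 treat missing data and causal inference, and Section 5 concludes. Proofs are in the supplement.

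We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $\|\cdot\|_k$ for the $L_k$ norm of a random variable. The basis is any measurable map $\bar\phi:\mathcal X\to\mathbb R^J$, and $E_J(f)=\inf_a\|f-a^\top\bar\phi\|$. The Moore–Penrose inverse of $S$ is $S^+$. Nuisance estimates are fitted on a separate sample, and all expectations are conditional on that sample.

## 2 The Two-Sided Forster–Warmuth Estimator

### 2.1 A distribution-free projection kernel

Let $X_1,\dots,X_N$ be independent draws from $P$ and put $S=\sum_{i=1}^N\bar\phi(X_i)\bar\phi(X_i)^\top$. The usual estimate of the projection kernel of the span is $N\bar\phi(x)^\top S^{-1}\bar\phi(x')$. We add both arguments to the Gram matrix:

$$
K(x,x')=(N+1)\,\bar\phi(x)^\top\Big(S+\bar\phi(x)\bar\phi(x)^\top+\bar\phi(x')\bar\phi(x')^\top\Big)^{+}\bar\phi(x'). \tag{3}
$$

Adding the evaluation point $x$ is the device of Vovk (2001) and Azoury and Warmuth (2001), on which the FW-Learner builds. In regression the second argument is always a sample point, so it is in the Gram matrix already. Here it will range over points outside the sample. Since $K/(N+1)$ is an entry of an orthogonal projection matrix, $|K|\le N+1$.

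Write $(Ku)(x)=\int K(x,x')u(x')\,dP(x')$. With one further draw $X_{N+1}$, define the leverage and its mean by

$$
h(x)=\bar\phi(x)^\top\Big(\sum_{i=1}^{N+1}\bar\phi(X_i)\bar\phi(X_i)^\top+\bar\phi(x)\bar\phi(x)^\top\Big)^{+}\bar\phi(x),\qquad \bar h(x)=\mathbb E\,h(x)\in[0,1].
$$

**Theorem 1.** *For every basis, every $P$ and every $N$,*

$$
\int\bar h\,dP\le\frac{J}{N+2},\qquad \mathbb E\iint K(x,x')^2\,dP(x)\,dP(x')\le J. \tag{4}
$$

*Moreover, for all $u,m\in L_2(P)$,*

$$
\mathbb E\|Ku-m\|^2\le E_J(m)^2+\|u-m\|^2+2\int\bar h\,m\,u\,dP. \tag{5}
$$

The proof is in Section S.1. For comparison, the orthogonal projection $\Pi$ onto the span has squared Hilbert–Schmidt norm at most $J$ and satisfies $\|\Pi u-m\|^2\le E_J(m)^2+\|u-m\|^2$. The last term of (5) is therefore the whole price of not knowing $P$.

Taking $m=0$ gives $\mathbb E\|Ku\|^2\le\|u\|^2$. Thus $K$ is a contraction in mean square, even when $S$ is singular or far from its expectation. This is the central step of the proof. A leave-two-out identity bounds $\mathbb E\|Ku\|^2$ by a quadratic form in a hat matrix minus a cubic correction, and the Schur product theorem shows that the correction is nonnegative.

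### 2.2 Counterfactual regression: the pseudo-moment approach

A *pseudo-moment* is a computable quantity $L(g;O)$ that is linear in the bounded measurable function $g$. We require $L(g_t;o)$ to be jointly measurable in $(t,o)$ whenever $g_t(x)$ is jointly measurable in $(t,x)$. This holds in all our examples, where $L(\cdot;O)$ is integration against a finite signed measure. Our only other condition is the following.

**(PM)** There are $u\in L_2(P)$ and $\sigma<\infty$ such that, for every bounded measurable $g$,
$$
\mathbb E\,L(g;O)=\langle g,u\rangle,\qquad \operatorname{var}L(g;O)\le\sigma^2\|g\|^2 .
$$

This is the familiar mean-square continuity condition. We call $u$ the representer and $u-m^\star$ the bias. A pseudo-outcome is the special case $L(g;O)=f(O)g(X)$, with $u(x)=\mathbb E[f(O)\mid X=x]$. The procedure has two steps.

**(Step A)** Construct a pseudo-moment with small bias, estimating any nuisance functions on a first split of the data.

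**(Step B)** Compute $K$ from the $N$ covariate values of a second split. From a third split $O_1,\dots,O_n$, compute the *two-sided FW-Learner*

$$
\widehat m_J(x)=\frac1n\sum_{i=1}^nL\big(K(x,\cdot);O_i\big). \tag{6}
$$

**Theorem 2.** *Under (PM), for every $m^\star\in L_2(P)$,*

$$
\mathbb E\|\widehat m_J-m^\star\|^2\le E_J(m^\star)^2+\|u-m^\star\|^2+\frac{\sigma^2J}{n}+2\int\bar h\,m^\star u\,dP .
$$

*In particular, (2) holds if $m^\star u\le B^2$ almost surely.*

**Corollary 1.** *Let (PM) hold, take $N=n$, and use the first $J$ terms of a sequence $\phi_1,\phi_2,\dots$.*

1. *If $m^\star u\le B^2$ and $E_k(m^\star)\le\gamma_k$ for a nonincreasing sequence $\gamma_k$, then $J_n=\min\{k:\gamma_k^2\le k/n\}$ gives*
$$
\mathbb E\|\widehat m_{J_n}-m^\star\|^2\le(1+\sigma^2+2B^2)\frac{J_n}{n}+\|u-m^\star\|^2 .
$$
2. *If $u=m^\star$ is merely square integrable and $E_k(m^\star)\to0$, the risk tends to zero whenever $J\to\infty$ and $J/n\to0$.*

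Both results are proved in Section S.2. The rate $J_n/n$ is the one YKT obtain with fully observed responses. For $\gamma_k\asymp k^{-\alpha}$ it is $n^{-2\alpha/(2\alpha+1)}$.

**Remark 2.1.** Theorem 2 also adds something for pseudo-outcomes. Corollary 1 of YKT, with reference measure $P$, bounds the root risk by $\sqrt{2\sigma^2J/n}+\sqrt2E_J(m^\star)+\sqrt6\|u-m^\star\|$. At the cost of one more split, (2) gives the approximation error and the bias coefficient one. The excess risk over the best linear approximation is then quadratic in the bias, even if the basis is badly misspecified. ⋄

**Remark 2.2.** At the design points, (6) is a balancing method. Given $X_1,\dots,X_{N+1}$, the equations
$$
\frac1{N+1}\sum_{i=1}^{N+1}w_i\,\bar\phi(X_i)=\frac1n\sum_{j=1}^nL\big((1-h)\bar\phi;O_j\big)
$$
always have a solution. In the solution of least Euclidean norm, $w_i$ is the value at $X_i$ of the learner built from the other $N$ points (Section S.2). These are the calibration equations of Deville and Särndal (1992), with the target moments discounted by the leverage. ⋄

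**Remark 2.3.** Since the basis is arbitrary, $J$ can be chosen by stacking (Breiman, 1996). Take $N=n$ and compute $\widehat m_{2^k}$ for $0\le k\le\log_2n$. Then apply (6) to fresh splits of the same size, with these estimates as the basis. With $v=(\sigma^2+2B^2)/n$, two applications of (2) bound the risk by
$$
\min_k\{E_{2^k}(m^\star)^2+2^kv\}+2\|u-m^\star\|^2+(1+\log_2n)v .
$$
This version has no tuning parameter. ⋄

### 2.3 Lower bounds

Each of the four terms in (2) is necessary.

**Proposition 1.** *Let $2\le J\le2N$, $\sigma,B>0$ and $0\le\gamma,\beta\le B$. On $\mathcal X=\{1,2,\dots\}$ take $\phi_1=1$ and $\phi_j(x)=\mathbf 1\{x=j\}$ for $2\le j\le J$. Consider all problems satisfying (PM) with $E_J(m^\star)\le\gamma$, $\|u-m^\star\|\le\beta$ and $|m^\star|,|u|\le B$. Every estimator based on $X_1,\dots,X_N$ and the functionals $L(\cdot;O_1),\dots,L(\cdot;O_n)$ has worst-case risk at least*

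$$
\max\left\{\gamma^2,\ \beta^2,\ \Big(\frac{n}{\sigma^2J}+\frac{10}{B^2}\Big)^{-1},\ \frac{3B^2(J-1)}{256N}\right\}.
$$

Hence, when $\sigma^2J/n\le B^2$, the bound (2) is minimax over bases and distributions up to an absolute constant.

The learner applies $L$ to functions outside the span of the basis, and this cannot be avoided. Consider reweighting a sample towards a known distribution $Q$. Here $L(g)=\int g\,dQ$, $\sigma=0$ and $m^\star=u=dQ/dP$.

**Proposition 2.** *Let $\bar\phi(x)=(1,x)^\top$. Consider finitely supported pairs $(P,Q)$ on $\mathbb R$ for which $dQ/dP$ lies in the span of $\bar\phi$ and is at most $2$ almost surely. For every $N$, any estimator that depends only on $X_1,\dots,X_N$ and $\int\bar\phi\,dQ$ has worst-case risk at least $1/4$. The learner (6) has risk at most $16/(N+2)$.*

The proofs are in Section S.3. Proposition 2 covers series Riesz regression and calibration on the basis moments, with any penalty and any subsequent truncation. It also covers the direct transcription of the FW formula, in which $\sum_i\bar\phi(X_i)Y_i$ is replaced by $N\int\bar\phi\,dQ$.

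Both additions in (3) are therefore needed. Without $x'$, the learner falls under Proposition 2. Without $x$, it takes values in the span, and such estimators have worst-case excess risk of constant order already in bounded regression (Shamir, 2015; Mourtada et al., 2022, Section 2).

### 2.4 Construction of pseudo-moments

We first explain why a pseudo-outcome may not exist. Suppose each law $F$ of $O$ has a pseudo-outcome $f_F$ with $\mathbb E_F[f_F\mid X]=m_F$. Let $F$ and $F'$ have the same law of $X$, and the same conditional law of $O$ given $X=x$ for all $x$ in a set $\mathcal A$. Conditional expectations under the two laws agree on $\mathcal A$, so

$$
\mathbb E_F[f_{F'}(O)\mid X]-m_F=m_{F'}-m_F\qquad\text{on }\mathcal A. \tag{7}
$$

If a perturbation outside $\mathcal A$ changes the target on $\mathcal A$ to first order, then no pseudo-outcome has second-order bias. In line with this, the conditional influence functions of Chernozhukov et al. (2024) are defined for functionals of the conditional law.

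Pseudo-moments avoid this obstruction. YKT use the uncentered influence function of $\mathbb E[m^\star(X)]$, and we use that of $\mathbb E[g(X)m^\star(X)]$ for each $g$. Suppose $m^\star$ is bounded and $F\mapsto m_F$ is pathwise differentiable into $L_2(P)$ with derivative $\dot m$. The adjoint $\dot m^*$ is the efficient influence operator of Luedtke and Chung (2024), and it takes values in the mean-zero functions of $O$. Hence
$$
g(X)m^\star(X)+(\dot m^*g)(O)
$$
has mean $\langle g,m^\star\rangle$ and standard deviation at most $(\|m^\star\|_\infty+\|\dot m\|_{\rm op})\|g\|$. So the two moment conditions in (PM) hold automatically at the true nuisance functions. In the examples we verify them with estimated nuisance functions and compute the bias exactly.

Some targets are more conveniently described by a fixed-point equation. The constant one in front of the bias in (2) allows the learner to be iterated.

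**(FP)** There are known $M$ and $\varepsilon\in(0,1]$ with $|m^\star|\le M$ for which the following holds. For each measurable $f:\mathcal X\to[-M,M]$ there is a pseudo-moment $L_f$, depending measurably on $f$, that satisfies (PM) with constant $\sigma$. Its representer $u_f$ obeys $m^\star u_f\le B^2$ and
$$
\|u_f-m^\star\|^2\le(1-\varepsilon)\|f-m^\star\|^2+\varepsilon\beta^2 .
$$

Suppose there are $n$ independent observations, each containing a draw from $P$. Put $n_s=\lfloor n\varepsilon(1-\varepsilon/2)^s/4\rfloor$, and let $T$ be the first $s\ge0$ with $n_s=0$. Start from $f_T=0$. For $s=T-1,\dots,0$, apply (6) to $L_{f_{s+1}}$ with two fresh splits of size $n_s$, and truncate the result to $[-M,M]$ to obtain $f_s$. The *iterated learner* is $f_0$.

**Theorem 3.** *Under (FP), the iterated learner uses at most $n$ observations and satisfies*

$$
\mathbb E\|f_0-m^\star\|^2\le\frac{E_J(m^\star)^2}{\varepsilon}+\beta^2+\frac{16(\sigma^2+2B^2+M^2)J}{n\varepsilon^2}.
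$$

The proof is in Section S.4. It follows the contraction argument of Tsitsiklis and Van Roy (1999), with geometrically growing batches as is customary in stochastic optimization. The factor $1/\varepsilon$ is the one their argument gives for the exact projection $\Pi$.

## 3 Two-Sided FW-Learner for Missing Data

### 3.1 Regression on a shadow variable

Let $O=(X,W,R,RY)$, where the binary outcome $Y$ is observed when $R=1$. Put $e^\star(X,Y)=\mathbb P(R=1\mid X,Y)$, and assume $e^\star>0$ and $\mathbb P(Y=1\mid X)>0$. As in Li et al. (2023) and YKT, assume:

**(SV)** $W\perp R\mid(X,Y)$, and some integrable $\eta^\star$ satisfies $\mathbb E[\eta^\star(X,W)\mid X,Y]=Y$.

YKT estimate $\mathbb E[Y\mid X]$. A shadow variable is chosen because it predicts $Y$, so it is natural to include it among the regressors. We take $P$ to be the law of $(X,W)$ and
$$
m^\star(x,w)=\mathbb E[Y\mid X=x,W=w].
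$$

This target has no second-order pseudo-outcome, even when $X$ is absent and $W$ is binary. In that case put $p_{wy}=\mathbb P(R=1,Y=y\mid W=w)$. Solving $\sum_yp_{wy}/e^\star(y)=1$ for $w=0,1$ gives
$$
m^\star(0)=\frac{p_{01}(p_{00}-p_{10})}{p_{00}p_{11}-p_{01}p_{10}}.
$$
At interior points of the model this has a nonzero derivative in $p_{11}$, which is a feature of the law given $W=1$. So (7) applies.

Let $Q^\star(\cdot\mid x)$ be the law of $W$ given $X=x$ and $Y=1$. By (SV) it can be estimated from the complete cases. Given estimates $\widehat e$, $\widehat\eta$ and $\widehat Q$, define

$$
L(g;O)=\frac{RY}{\widehat e(X,Y)}\,g(X,W)+\Big(1-\frac{R}{\widehat e(X,Y)}\Big)\widehat\eta(X,W)\int g(X,w)\,\widehat Q(dw\mid X). \tag{8}
$$

Let $\ell^\star$ and $\widehat\ell$ be the densities of $Q^\star$ and $\widehat Q$ with respect to the law of $W$ given $X$. They enter only the analysis. Assume that $\widehat\ell$ exists, that $\widehat e>0$, and that $1/\widehat e$, $|\widehat\eta|$ and $\widehat\ell$ are at most $C$ for some $C\ge1$. Write $\Delta_e=e^\star/\widehat e-1$.

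**Lemma 1.** *Under (SV), the pseudo-moment (8) satisfies (PM) with $\sigma=2C^3$, $|u|\le2C^3$ and*
$$
u-m^\star=\mathbb E[\Delta_eY\mid X]\,(\ell^\star-\widehat\ell)+\mathbb E[\Delta_e(\eta^\star-\widehat\eta)\mid X]\,\widehat\ell .
$$

**Theorem 4.** *Under the same conditions, with $N=n$ and any basis,*
$$
\mathbb E\|\widehat m_J-m^\star\|^2\le E_J(m^\star)^2+\frac{8C^6J}{n}+\|\Delta_e\|_4^2\Big(\|\ell^\star-\widehat\ell\|_4+C\big\|\mathbb E[\eta^\star-\widehat\eta\mid X,Y]\big\|_4\Big)^2 .
$$

See Section S.5 for the proofs. The bias vanishes if either $\widehat e$ or the pair $(\widehat\eta,\widehat Q)$ is correct.

### 3.2 Regressors missing at random

Now let $O=(V,R,RX,RY)$ with $|Y|\le1$. The fully observed vector $V$ may include $Y$ and some components of $X$. The target is $m^\star(x)=\mathbb E[Y\mid X=x]$, and $P$ is the law of $X$ in the whole population. No sample from $P$ is available.

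**(MAR)** $R\perp(X,Y)\mid V$, and $\pi^\star(V)=\mathbb P(R=1\mid V)\ge\varepsilon$ for a known $\varepsilon>0$.

Let $Q^\star(\cdot\mid v)$ now denote the law of $(X,Y)$ given $V=v$. Take estimates $\widehat\pi\in[\varepsilon,1]$ and $\widehat Q$, with $\widehat Q$ supported on $|y|\le1$. Assume that a regressor imputed from $\widehat Q(\cdot\mid V)$ has a marginal law with density at most $\kappa$ with respect to $P$. The augmented estimating function of Robins et al. (1994) suggests

$$
L_f(g;O)=Rf(X)g(X)+\varepsilon\left\{\frac{R}{\widehat\pi(V)}g(X)\big(Y-f(X)\big)+\Big(1-\frac{R}{\widehat\pi(V)}\Big)\int g(x)\big(y-f(x)\big)\widehat Q(dx,dy\mid V)\right\}. \tag{9}
$$

Run the iterated learner with $M=1$. In each kernel, $S$ is summed over the complete cases of the split, and $N$ is the full size of the split. Put $\Delta_\pi=\pi^\star/\widehat\pi-1$ and
$$
\mathrm{Hel}(v)^2=\int\Big(\sqrt{dQ^\star(\cdot\mid v)}-\sqrt{d\widehat Q(\cdot\mid v)}\Big)^2 .
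$$

**Theorem 5.** *Under these conditions there is a constant $c$, depending only on $\varepsilon$ and $\kappa$, such that for every basis*
$$
\mathbb E\|f_0-m^\star\|^2\le\frac{E_J(m^\star)^2+8(1+\kappa)\|\Delta_\pi(V)\,\mathrm{Hel}(V)\|_2^2}{\varepsilon^2}+\frac{cJ}{n}.
$$

The proof is in Section S.5. If either working model is correct, the learner attains the full-data rate of Corollary 1 with no logarithmic loss. Breunig and Haan (2021) study a weighted least squares series estimator under a different missingness assumption.

## 4 Two-Sided FW-Learner for Causal Inference

### 4.1 The effect of modifying the current dose

Let $O=(Z,A,Y)$, with confounders $Z$, a real-valued dose $A$ and $|Y|\le1$. A modified treatment policy replaces $A$ by $d(A)$ (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). We take $d$ to be a known increasing bijection of $\mathbb R$, such as $d(a)=0.9a$. Let $X=(A,V)$, where $V$ is a possibly empty subvector of $Z$.

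Assume that the law of $(d(A),Z)$ has a density $r^\star$ with respect to that of $(A,Z)$, and put $\mu^\star(a,z)=\mathbb E[Y\mid A=a,Z=z]$. Under consistency and unconfoundedness, the effect $\mathbb E[Y^{d(A)}-Y\mid X=x]$ equals
$$
m^\star(x)=\mathbb E[\mu^\star(d(A),Z)-Y\mid X=x].
$$
Its value at dose $a$ moves linearly with the mean outcome at dose $d(a)$, so (7) again rules out a second-order pseudo-outcome. Define

$$
L(g;O)=g(A,V)\{\widehat\mu(d(A),Z)-Y\}+g\big(d^{-1}(A),V\big)\,\widehat r(A,Z)\{Y-\widehat\mu(A,Z)\}. \tag{10}
$$

The correction term sits at a dose that the unit did not receive. Assume $|\widehat\mu|\le1$ and $0\le\widehat r\le C\min(1,r^\star)$ for some $C\ge1$.

**Lemma 2.** *The pseudo-moment (10) satisfies (PM) with $\sigma=2(1+C)$, $|u|\le2(1+C)$ and*
$$
u-m^\star=\mathbb E\big[\{(\widehat r/r^\star-1)(\mu^\star-\widehat\mu)\}(d(A),Z)\mid X\big].
$$

**Theorem 6.** *With $N=n$ and any basis,*
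$$
\mathbb E\|\widehat m_J-m^\star\|^2\le E_J(m^\star)^2+\frac{8(1+C)^2J}{n}+\big\|(\widehat r/r^\star-1)(d(A),Z)\big\|_4^2\,\big\|(\mu^\star-\widehat\mu)(d(A),Z)\big\|_4^2 .
$$

The proofs are in Section S.6.

### 4.2 Inverse probability weights

The learner also estimates the weights used in debiased estimation, and here it needs no preliminary fit. Let $X=(A,Z)$ with $A$ binary and $\pi^\star(Z)=\mathbb P(A=1\mid Z)\in[\varepsilon,1-\varepsilon]$. The Riesz representer of the average treatment effect is
$$
m^\star(A,Z)=\frac{A}{\pi^\star(Z)}-\frac{1-A}{1-\pi^\star(Z)}.
$$

**Corollary 2.** *With $L(g;O)=g(1,Z)-g(0,Z)$ and any basis,*
$$
\mathbb E\|\widehat m_J-m^\star\|^2\le E_J(m^\star)^2+\frac{2J}{n\varepsilon}+\frac{2J}{(N+2)\varepsilon^2}.
$$

The estimator involves no trimming and does not use $\varepsilon$. See Section S.6 for the proof.

## 5 Discussion

The distribution-free guarantee of the FW-Learner can be separated from the presence of an outcome. The kernel (3) is built from covariates alone and satisfies, up to one leverage term, the inequalities that make projection estimators work when $P$ is known. Any mean-square continuous estimate of the moments can be passed through it. This extends the approach of YKT to targets that are not functionals of the conditional law given $X$.

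Several questions remain. Our bounds hold in expectation and use independent splits for the kernel and the moments. Averaging over splits preserves them by Jensen's inequality, but we have not analyzed a version without splitting. We have not shown that the constant $2$ in (2) is sharp, nor optimized the dependence on $\varepsilon$ in Theorem 5. Proposition 1 concerns the general pseudo-moment problem, and it does not show that the product bias terms in Theorems 4–6 are optimal over smoothness classes for the nuisance functions. The numerical performance of the learner has yet to be studied.

## References

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 211–246.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *Journal of Econometrics* 186, 345–366.

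Breiman, L. (1996). Stacked regressions. *Machine Learning* 24, 49–64.

Breunig, C. and Haan, P. (2021). Nonparametric regression with selectively missing covariates. *Journal of Econometrics* 223, 28–52.

Bruns-Smith, D. (2026). Two approaches to direct estimation of Riesz representers. arXiv:2603.20936.

Chen, X., Liao, Z. and Sun, Y. (2014). Sieve inference on possibly misspecified semi-nonparametric time series models. *Journal of Econometrics* 178, 639–658.

Chernozhukov, V., Newey, W. K., Quintas-Martinez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via neural nets for generalized linear regression. arXiv:2104.14737.

Chernozhukov, V., Newey, W. K. and Syrgkanis, V. (2024). Conditional influence functions. arXiv:2412.18080.

Cook, R. D. and Weisberg, S. (1982). *Residuals and Influence in Regression*. Chapman and Hall.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

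Díaz, I. and van der Laan, M. J. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68, 541–549.

Fisher, A. and Fisher, V. (2023). Three-way cross-fitting and pseudo-outcome regression for estimation of conditional effects and other linear functionals. arXiv:2306.07230.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76–102.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics* 51, 879–908.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine* 32, 5260–5277.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

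Kanamori, T., Hido, S. and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *Journal of Machine Learning Research* 10, 1391–1445.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17, 3008–3049.

Li, W., Miao, W. and Tchetgen Tchetgen, E. J. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85, 913–935.

Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Annals of Statistics* 52, 1534–1563.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2022). Distribution-free robust linear regression. *Mathematical Statistics and Learning* 4, 253–292.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics* 79, 147–168.

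Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research* 16, 3475–3486.

Tsitsiklis, J. N. and Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control* 44, 1840–1851.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69, 213–248.

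Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. J. (2023). Forster–Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.

---

# Supplement to "Counterfactual Regression without Pseudo-Outcomes"

## S.1 Proof of Theorem 1

Extend $X_1,\dots,X_N$ to an infinite i.i.d. sequence, and write $z_i=\bar\phi(X_i)$ and $u_i=u(X_i)$. Let $\mathbf H_k$ be the orthogonal projection of $\mathbb R^k$ onto the column space of the matrix with rows $z_1^\top,\dots,z_k^\top$. Its entries are $z_i^\top(\sum_{l\le k}z_lz_l^\top)^+z_j$. Define a symmetric bilinear form on $L_2(P)$ by
$$
\Gamma_k(u,v)=\frac1k\,\mathbb E\sum_{i,j\le k}(\mathbf H_k)_{ij}\,u_iv_j .
$$

**Lemma S1.** *For $u\in L_2(P)$ and $k\ge1$,*
$$
0\le\Gamma_{k+1}(u,u)\le\Gamma_k(u,u)\le\|u\|^2,\qquad \|u\|^2-\Gamma_k(u,u)\le E_J(u)^2 .
$$

*Proof.* Since $\mathbf H_k$ is a projection, $\Gamma_k(u,u)\ge0$ and
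$$
\|u\|^2-\Gamma_k(u,u)=\mathbb E\min_a\frac1k\sum_{i\le k}(u_i-a^\top z_i)^2 .
$$
The right side is nonnegative and is at most $\|u-a^\top\bar\phi\|^2$ for each fixed $a$. An average of $k+1$ terms is the mean of its $k+1$ leave-one-out averages, and the minimum of a mean is at least the mean of the minima. So the right side is nondecreasing in $k$. ∎

The next lemma is deterministic. It starts from the two-case deletion formula of regression diagnostics (Cook and Weisberg, 1982).

**Lemma S2.** *Let $z_1,\dots,z_k\in\mathbb R^J$ and $\lambda>0$. For $i\ne j$ put*
$$
\Sigma_{ij}=\lambda I+\sum_{l\ne i,j}z_lz_l^\top,\qquad T_{ij}=z_i^\top(\Sigma_{ij}+z_iz_i^\top)^{-1}\,\Sigma_{ij}\,(\Sigma_{ij}+z_jz_j^\top)^{-1}z_j .
$$
*Then $\sum_{i\ne j}a_ia_jT_{ij}\le a^\top\mathbf H_ka$ for every $a\in\mathbb R^k$.*

*Proof.* Let $\mathbf Z$ have rows $z_i^\top$. Put $H=\mathbf Z(\lambda I+\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top$ and $G=I-H$. The singular value decomposition shows that $0\preceq H\preceq\mathbf H_k$ and $G\succ0$. Let $\rho_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. The matrix $\rho$ is positive definite with unit diagonal.

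Fix $i\ne j$, and let $\mathbf C$ be the $2\times2$ matrix with entries $c_{pq}=z_p^\top\Sigma_{ij}^{-1}z_q$ for $p,q\in\{i,j\}$. The Sherman–Morrison formula gives $(\Sigma_{ij}+z_pz_p^\top)^{-1}z_p=\Sigma_{ij}^{-1}z_p/(1+c_{pp})$, so
$$
T_{ij}=\frac{c_{ij}}{(1+c_{ii})(1+c_{jj})}.
$$
By the Woodbury formula, the $\{i,j\}$ block of $H$ is $\mathbf C(I+\mathbf C)^{-1}$. The corresponding block of $G$ is therefore $(I+\mathbf C)^{-1}$. Inverting this block, whose determinant is $\delta=G_{ii}G_{jj}-G_{ij}^2$, gives
$$
1+c_{ii}=G_{jj}/\delta,\qquad 1+c_{jj}=G_{ii}/\delta,\qquad c_{ij}=-G_{ij}/\delta=H_{ij}/\delta .
$$
Hence
$$
T_{ij}=\frac{H_{ij}\,\delta}{G_{ii}G_{jj}}=H_{ij}(1-\rho_{ij}^2).
$$
The last expression vanishes when $i=j$. Writing $\circ$ for the entrywise product, we obtain
$$
\sum_{i\ne j}a_ia_jT_{ij}=a^\top Ha-a^\top(H\circ\rho\circ\rho)\,a .
$$
An entrywise product of positive semidefinite matrices is positive semidefinite (Horn and Johnson, 2013, Theorem 7.5.3). The sum is thus at most $a^\top Ha\le a^\top\mathbf H_ka$. ∎

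**Lemma S3.** *For every $u\in L_2(P)$, $\ \mathbb E\|Ku\|^2\le\Gamma_{N+2}(u,u)$.*

*Proof.* For $\lambda>0$, define $K_\lambda$ by (3) with $S+\lambda I$ in place of $S$. Put
$$
\Sigma=\lambda I+\sum_{l\le N+1}z_lz_l^\top,\qquad \theta=\int\big(\Sigma+\bar\phi(x')\bar\phi(x')^\top\big)^{-1}\bar\phi(x')\,u(x')\,dP(x').
$$
For any $z$, the vector $\Sigma^{1/2}(\Sigma+zz^\top)^{-1}z$ has length $\sqrt c/(1+c)\le1/2$, where $c=z^\top\Sigma^{-1}z$. So $\theta$ and all expectations below are well defined.

By (3), $(K_\lambda u)(X_{N+1})=(N+1)z_{N+1}^\top\theta$. The vector $\theta$ is a symmetric function of $X_1,\dots,X_{N+1}$, so exchangeability gives
$$
\mathbb E\|K_\lambda u\|^2=(N+1)^2\,\mathbb E(z_{N+1}^\top\theta)^2=(N+1)\,\mathbb E\sum_{l\le N+1}(z_l^\top\theta)^2\le(N+1)\,\mathbb E\,\theta^\top\Sigma\theta .
$$

Now represent the two copies of $\theta$ as conditional expectations over $X_{N+2}$ and $X_{N+3}$. In the notation of Lemma S2 with $k=N+3$, we have $\Sigma=\Sigma_{N+2,N+3}$. Exchangeability and that lemma give
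$$
\mathbb E\,\theta^\top\Sigma\theta=\mathbb E[u_{N+2}u_{N+3}T_{N+2,N+3}]=\frac{\mathbb E\sum_{i\ne j}u_iu_jT_{ij}}{(N+2)(N+3)}\le\frac{\Gamma_{N+3}(u,u)}{N+2}.
$$
By Lemma S1, $\mathbb E\|K_\lambda u\|^2\le\Gamma_{N+2}(u,u)$.

As $\lambda\downarrow0$, the ridge hat matrix of any finite set of points converges to the projection matrix. Thus $K_\lambda\to K$ pointwise, with $|K_\lambda|\le N+1$. Dominated convergence completes the proof. ∎

*Proof of Theorem 1.* Write $\mathbf H=\mathbf H_{N+2}$ and $\Gamma=\Gamma_{N+2}$. By definition,
$$
K(X_{N+1},X_{N+2})=(N+1)\mathbf H_{N+1,N+2},\qquad h(X_{N+2})=\mathbf H_{N+2,N+2}.
$$
Since $\sum_{i,j}\mathbf H_{ij}^2=\operatorname{tr}\mathbf H\le J$, exchangeability gives
$$
\int\bar h\,dP=\frac{\mathbb E\operatorname{tr}\mathbf H}{N+2}\le\frac J{N+2},\qquad \mathbb E\iint K^2\,dP\,dP=\frac{N+1}{N+2}\,\mathbb E\sum_{i\ne j}\mathbf H_{ij}^2\le J .
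$$
This proves (4). In the same way,
$$
\mathbb E\langle m,Ku\rangle=\frac1{N+2}\,\mathbb E\sum_{i\ne j}\mathbf H_{ij}m_iu_j=\Gamma(m,u)-\int\bar h\,m\,u\,dP .
$$
Expanding the square and using Lemma S3,
$$
\begin{aligned}
\mathbb E\|Ku-m\|^2&\le\Gamma(u,u)-2\Gamma(m,u)+\|m\|^2+2\int\bar h\,m\,u\,dP\\
&=\Gamma(u-m,u-m)+\big\{\|m\|^2-\Gamma(m,m)\big\}+2\int\bar h\,m\,u\,dP .
\end{aligned}
$$
Lemma S1 bounds the first two terms by $\|u-m\|^2$ and $E_J(m)^2$, which proves (5). ∎

## S.2 Proofs of Theorem 2, Corollary 1 and Remark 2.2

*Proof of Theorem 2.* Condition on $X_1,\dots,X_N$ and fix $x$. The function $K(x,\cdot)$ is bounded. By (PM), $\widehat m_J(x)$ has mean $(Ku)(x)$ and variance at most $\sigma^2\|K(x,\cdot)\|^2/n$. Integrating over $x$ and the design gives
$$
\mathbb E\|\widehat m_J-m^\star\|^2\le\mathbb E\|Ku-m^\star\|^2+\frac{\sigma^2}{n}\,\mathbb E\iint K^2\,dP\,dP .
$$
Both claims now follow from (4) and (5). ∎

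*Proof of Corollary 1.* Part 1 follows from (2) and $\gamma_{J_n}^2\le J_n/n$. For part 2, the bound $0\le\bar h\le1$ and (4) give, for every $t>0$,
$$
\int\bar h\,(m^\star)^2\,dP\le\frac{t^2J}{n}+\int_{|m^\star|>t}(m^\star)^2\,dP .
$$
Insert this in Theorem 2, let $n\to\infty$, and then let $t\to\infty$. ∎

*Proof of Remark 2.2.* Let $S'=\sum_{l\le N+1}z_lz_l^\top$ and $z=\bar\phi(x')$. For $i\le N+1$,
$$
z_i^\top(S'+zz^\top)^+z=(1-h(x'))\,z_i^\top S'^{+}z .
$$
If $z$ lies in the range of $S'$, this is the Sherman–Morrison formula on that range. Otherwise $h(x')=1$, and the left side vanishes because a row of a projection matrix with diagonal entry one has no other nonzero entry.

The function $(1-h)\bar\phi$ equals $z/(1+z^\top S'^+z)$ in the first case and zero in the second. It is therefore bounded and takes values in the range of $S'$. By linearity, the right side $b$ of the balancing equations also lies in that range. The least-norm solution is $w_i=(N+1)z_i^\top S'^+b$. By the displayed identity, this is (6) at $X_i$ with the other $N$ points as the design. ∎

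## S.3 Proofs of Propositions 1 and 2

We use the standard two-point bound. If two laws are at total variation distance $\delta$ and a parameter takes the values $a$ and $b$ under them, the average of the two mean squared errors of any estimator is at least $(a-b)^2(1-\delta)/4$.

*Proof of Proposition 1.*

*Bias.* Take $L=0$, so that $u=0$, and take $m^\star=\pm\beta$. The data have the same law in both cases, so the worst-case risk is at least $\beta^2$.

*Variance and approximation error.* Let $P$ be uniform on $\{1,\dots,k\}$ and
$$
L(g;O)=\langle g,m^\star\rangle+\frac{\sigma}{\sqrt k}\sum_{j\le k}g(j)\zeta_j,
$$
with independent standard normal $\zeta_j$. Then (PM) holds with $u=m^\star$. The data reduce to independent observations $\mathcal N(m^\star(j),\sigma^2k/n)$ for $j\le k$, and the loss is the average squared error over $j$.

For $k=J$, every function on the support is in the span. Give the values $m^\star(j)$ independent cosine-squared priors on $[-B,B]$. This prior has Fisher information $\pi^2/B^2\le10/B^2$. The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of the sample and prior informations (Gill and Levit, 1995). This gives the third bound.

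Next give the values $m^\star(j)$ independent uniform priors on $\{-\gamma,\gamma\}$, so that $E_J(m^\star)\le\|m^\star\|=\gamma$. As $k\to\infty$, the total variation distance between the laws $\mathcal N(\pm\gamma,\sigma^2k/n)$ tends to zero. The two-point bound gives $\gamma^2$.

*Design.* Put $p=1/(4N)$. For $\omega_2,\dots,\omega_J\in\{1,2\}$, let $P(\{j\})=p\omega_j$ and $m^\star(j)=B/\omega_j$ for $2\le j\le J$. Put the remaining mass on $1$, with $m^\star(1)=0$. The deterministic functional $L(g)=Bp\sum_{j=2}^Jg(j)$ equals $\langle g,m^\star\rangle$ and does not depend on $\omega$.

Changing one $\omega_j$ changes $m^\star(j)$ by $B/2$. It changes the law of $(X_1,\dots,X_N)$ by at most $Np=1/4$ in total variation. The loss is at least $p\sum_{j=2}^J(\widehat m(j)-m^\star(j))^2$. Averaging over $\omega$ and applying the two-point bound to each coordinate gives
$$
(J-1)\,p\cdot\frac{B^2}{16}\cdot\frac34=\frac{3B^2(J-1)}{256N}. \qquad∎
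$$

*Proof of Proposition 2.* The upper bound is (2) with $\sigma=0$ and $B=J=2$.

For the lower bound, fix $t>1$ and put $p=1/(t+1)$. Let $P_0$ be uniform on $\{-1,1\}$ and let $P_1=(1-p)P_0+p\,\mathrm{Unif}\{-t,t\}$. Put $m_0(x)=1+x$, $m_1(x)=1+x/t$ and $dQ_i=m_i\,dP_i$. Both $Q_i$ are probability measures, and $0\le m_i\le2$ on the support of $P_i$. Moreover,
$$
\int x\,dQ_0=1,\qquad\int x\,dQ_1=\frac{1-p+pt^2}{t}=1 .
$$
The estimator is therefore the same function of $X_1,\dots,X_N$ in both problems.

Since $P_1\ge(1-p)P_0$, its risk in the second problem is at least $(1-p)^{N+1}\,\mathbb E_{P_0}\|\widehat m-m_1\|_{L_2(P_0)}^2$. Also,
$$
\|\widehat m-m_0\|_{L_2(P_0)}^2+\|\widehat m-m_1\|_{L_2(P_0)}^2\ge\tfrac12(1-1/t)^2 .
$$
The larger of the two risks is thus at least $\frac14(1-p)^{N+1}(1-1/t)^2$. Let $t\to\infty$. ∎

## S.4 Proof of Theorem 3

Put $q=1-\varepsilon/2$. The number of observations used is $2\sum_sn_s\le(n\varepsilon/2)/(1-q)=n$.

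Let $e_s=\mathbb E\|f_s-m^\star\|^2$. Truncation does not increase the error, since $|m^\star|\le M$. Applying (2) conditionally on $f_{s+1}$, and then (FP), gives
$$
e_s\le E_J(m^\star)^2+(1-\varepsilon)e_{s+1}+\varepsilon\beta^2+\frac{(\sigma^2+2B^2)J}{n_s},\qquad 0\le s<T .
$$
Since $e_T\le M^2$, it follows that
$$
e_0\le\frac{E_J(m^\star)^2}{\varepsilon}+\beta^2+(\sigma^2+2B^2)J\sum_{s<T}\frac{(1-\varepsilon)^s}{n_s}+(1-\varepsilon)^TM^2 .
$$
We have $1-\varepsilon\le q^2$, and $n_s\ge n\varepsilon q^s/8$ for $s<T$. The sum is therefore at most $8(n\varepsilon)^{-1}\sum_sq^s\le16/(n\varepsilon^2)$. Finally, $n_T=0$ means $q^T<4/(n\varepsilon)$, so $(1-\varepsilon)^T\le16/(n\varepsilon)^2\le16J/(n\varepsilon^2)$. ∎

## S.5 Proofs for missing data

*Proof of Lemma 1.* By (SV), $\mathbb E[R\mid X,W,Y]=e^\star(X,Y)$. Also $\int g(X,w)\widehat Q(dw\mid X)=\mathbb E[g\widehat\ell\mid X]$. Hence
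$$
\mathbb E\,L(g;O)=\mathbb E[(1+\Delta_e)Yg]-\mathbb E\big[\Delta_e\widehat\eta\;\mathbb E[g\widehat\ell\mid X]\big]=\langle g,u\rangle,
$$
where
$$
u=\{1+\Delta_e(X,1)\}\,m^\star-\mathbb E[\Delta_e\widehat\eta\mid X]\,\widehat\ell .
$$
Since $0\le1+\Delta_e\le C$ and $|\Delta_e|\le C$, we get $|u|\le C+C^3\le2C^3$.

Bayes' rule gives $m^\star=\mathbb P(Y=1\mid X)\ell^\star$, so $\Delta_e(X,1)m^\star=\mathbb E[\Delta_eY\mid X]\ell^\star$. The bridge equation gives $\mathbb E[\Delta_eY\mid X]=\mathbb E[\Delta_e\eta^\star\mid X]$. Together these yield the stated bias.

The first term of (8) has $L_2$ norm at most $C\|g\|$. By Jensen's inequality and $\widehat\ell\le C$, the integral in (8) has second moment at most $C\|g\|^2$. Its coefficient is at most $C^2$ in absolute value. Thus $\|L(g;O)\|_2\le(C+C^{5/2})\|g\|\le2C^3\|g\|$. ∎

*Proof of Theorem 4.* Apply (2) with $\sigma^2=4C^6$ and $B^2=2C^3$. Since $\Delta_e$ is a function of $(X,Y)$, we may replace $\eta^\star-\widehat\eta$ in Lemma 1 by its conditional mean given $(X,Y)$. The triangle, Jensen and Cauchy–Schwarz inequalities then bound $\|u-m^\star\|$ as stated. ∎

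*Proof of Theorem 5.* Adjoin a point $\ast$ to $\mathcal X$, and set $\bar\phi(\ast)=0$ and $m^\star(\ast)=0$. Let $\widetilde X=X$ if $R=1$ and $\widetilde X=\ast$ otherwise. The kernels in the theorem are those of the design $\widetilde X$, whose law we denote by $\widetilde P$. On $\mathcal X$ we have $d\widetilde P=\pi_X\,dP$, where $\pi_X(x)=\mathbb P(R=1\mid X=x)\in[\varepsilon,1]$. We verify (FP) in $L_2(\widetilde P)$. Unmarked norms refer to $P$.

*Mean.* Write $F(x,y)=g(x)(y-f(x))$, so that $|F|\le2|g|$. By (MAR), the braces in (9) have mean $\int g(m^\star-f)\,dP+D_f(g)$, where
$$
D_f(g)=\mathbb E\Big[\Delta_\pi(V)\int F\,d(Q^\star-\widehat Q)(\cdot\mid V)\Big].
$$
Since $|\Delta_\pi|\le1/\varepsilon$, we have $|D_f(g)|\le2(1+\kappa)\varepsilon^{-1}\int|g|\,dP$. So $D_f(g)=\int g\,b_f\,dP$ for a function with $|b_f|\le2(1+\kappa)/\varepsilon$.

For each $v$, the Cauchy–Schwarz inequality gives
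$$
\Big|\int F\,d(Q^\star-\widehat Q)\Big|\le\mathrm{Hel}(v)\Big(2\int F^2\,d(Q^\star+\widehat Q)\Big)^{1/2}.
$$
Put $\varrho^2=8(1+\kappa)\|\Delta_\pi\mathrm{Hel}\|_2^2$. A second application of Cauchy–Schwarz gives $|D_f(g)|\le\varrho\|g\|$. Taking $g=b_f$ shows that $\|b_f\|\le\varrho$.

*Contraction.* The representer of $L_f$ in $L_2(\widetilde P)$ vanishes at $\ast$, and on $\mathcal X$ it equals
$$
u_f=f+\frac{\varepsilon}{\pi_X}(m^\star-f+b_f).
$$
Thus $|u_f|\le1+2(1+\kappa)/\varepsilon$. Since $0\le1-\varepsilon/\pi_X\le1-\varepsilon$ and $\|b_f/\pi_X\|_{L_2(\widetilde P)}^2\le\varrho^2/\varepsilon$,
$$
\|u_f-m^\star\|_{L_2(\widetilde P)}\le(1-\varepsilon)\|f-m^\star\|_{L_2(\widetilde P)}+\varepsilon\,\frac{\varrho}{\sqrt\varepsilon}.
$$
Convexity of the square gives the inequality in (FP) with $\beta^2=\varrho^2/\varepsilon$.

*Variance.* The coefficient of $Rg(X)$ in (9) is a convex combination of $f(X)$ and $Y$, and $\varepsilon|1-R/\widehat\pi|\le1$. Hence $|L_f(g;O)|\le R|g(X)|+2\int|g|\,d\widehat Q(\cdot\mid V)$. It follows that
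$$
\mathbb E\,L_f(g;O)^2\le(2+8\kappa/\varepsilon)\,\|g\|_{L_2(\widetilde P)}^2 .
$$

Theorem 3 now applies under $\widetilde P$. The approximation error under $\widetilde P$ is at most $E_J(m^\star)$, and $\|g\|^2\le\varepsilon^{-1}\|g\|_{L_2(\widetilde P)}^2$ for every $g$. This gives the result. ∎

## S.6 Proofs for causal inference

*Proof of Lemma 2.* By the definition of $r^\star$, $\mathbb E[r^\star(A,Z)F(A,Z)]=\mathbb E\,F(d(A),Z)$ for bounded $F$. Also $\widehat r=0$ wherever $r^\star=0$. The second term of (10) therefore has mean
$$
\mathbb E\big[g(d^{-1}(A),V)\,\{\widehat r\,(\mu^\star-\widehat\mu)\}(A,Z)\big]=\mathbb E\big[g(A,V)\,\{(\widehat r/r^\star)(\mu^\star-\widehat\mu)\}(d(A),Z)\big].
$$
Adding the mean of the first term gives
$$
u=\mathbb E\big[\{\widehat\mu+(\widehat r/r^\star)(\mu^\star-\widehat\mu)\}(d(A),Z)-Y\mid X\big].
$$
This yields the stated bias and $|u|\le2+2C$.

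The first term of (10) has $L_2$ norm at most $2\|g\|$. Since $\widehat r^{\,2}\le C^2r^\star$, the second has second moment at most $4C^2\,\mathbb E[r^\star(A,Z)\,g(d^{-1}(A),V)^2]=4C^2\|g\|^2$. ∎

*Proof of Theorem 6.* Since $|m^\star|\le2$, (2) applies with $\sigma^2=4(1+C)^2$ and $B^2=4(1+C)$. Because $C\ge1$, we have $\sigma^2+2B^2\le8(1+C)^2$. The Jensen and Cauchy–Schwarz inequalities bound the bias in Lemma 2. ∎

*Proof of Corollary 2.* Conditioning on $Z$ shows that $\mathbb E\,L(g;O)=\langle g,m^\star\rangle$. By Cauchy–Schwarz,
$$
\{g(1,Z)-g(0,Z)\}^2\le\Big(\frac1{\pi^\star}+\frac1{1-\pi^\star}\Big)\big\{\pi^\star g(1,Z)^2+(1-\pi^\star)g(0,Z)^2\big\}.
$$
So (PM) holds with $u=m^\star$ and $\sigma^2=2/\varepsilon$. Apply (2) with $B=1/\varepsilon$. ∎
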